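# How Fast Can Masked Diffusion Language Models Be Trained? Sharp Limits under Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models (MDMs) need many more training steps than autoregressive models (ARMs). Recent experiments attribute this gap to the locality of language and shrink it by changing how the mask rate is sampled. We determine how far such changes can go. For sources of length $L$ and Markov order $k$, we study the *slowdown*: the asymptotic number of masked training steps that match one autoregressive step. The best time-sampling law has worst-case slowdown $\Theta(\log L)$ for $k=1$, but $\Theta(L^{1-1/k})$ for every $k\ge2$. Structured masks reduce this to $\Theta(k\log(2L/k))$, which is optimal among all learners that observe masked losses. If the source also mixes rapidly, the optimal slowdown is $\Theta(\log 2k)$ at every length, and a nearly log-uniform time law attains it. Each of these lower bounds is witnessed by a single one-parameter model, so it also applies to recipes tuned to the data.

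| Source | Best bell-shaped law | Best time law | Best mask law |
|---|---|---|---|
| Order $1$ | $\Theta(L)$ | $\Theta(\log L)$ | $\Theta(\log L)$ |
| Order $2\le k<L$ | $\Theta(L)$ | $\Theta(L^{1-1/k})$ | $\Theta(k\log(2L/k))$ |
| Order $k<L$, $\eta$-mixing | $\Theta(k)$ | $\Theta(\log 2k)$ | $\Theta(\log 2k)$ |

*Table 1: Minimax slowdown relative to ARM training, with optimized loss weights and unrestricted vocabulary. Constants are absolute in the first two rows and depend only on $\eta$ in the third.*

## 1 Introduction

An MDM [2, 3] is trained by masking each token with a random probability $t$ and predicting the masked tokens. Scaling studies find that this takes roughly 13 to 18 times the compute of an ARM to reach the same likelihood [4, 5].

Hong et al. [1] argue that the main cause is *locality bias*, the tendency of a token to depend mostly on its neighbors. By drawing $t$ from a bell-shaped law around $1/2$, they train up to about four times faster. Their theory shows that this preserves the population minimizer and produces fewer runs of $k$ masked or $k$ visible tokens. It does not bound the speed of training, and they leave the optimal time law open. This raises the question:

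> *On local data, what is the smallest gap to an ARM that masked training can achieve, and can time sampling reach it?*

We answer it for well-specified parametric models, up to constant factors (Table 1).

First, we **find the limit of time sampling**. A polynomial gap remains already for trigram sources. A polynomial obstruction also persists for small vocabularies and for arbitrary adaptive learners.

Second, we **find the optimal mask laws**. Masks built from visible runs of length $k$ reduce the gap to $k\log(2L/k)$, and we prove a matching information-theoretic lower bound. Under mixing the gap falls to $\log 2k$.

Third, we **identify a regime in which bell-shaped sampling is optimal**: for weak pairwise interactions, the best mask rate is exactly $1/2$.

## 2 Background

### 2.1 Preliminaries

Related work is discussed in Appendix A.

**Notation.** A sequence is $\mathbf x=(x^1,\dots,x^L)$ over a finite vocabulary. The set of visible positions is $S\subseteq[L]$, and $\mathbf x^S$ is the visible context. A *window* is a set of $k$ consecutive positions, where $1\le k<L$. We write $H_n=\sum_{r\le n}1/r$, and $c,C$ denote positive absolute constants.

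**Models.** A *model* is a smooth family of laws $p_\theta$ with common support, indexed by an open subset of $\mathbb R^d$. Data come from $p_{\theta^*}$, where the Fisher information $I$ is positive definite. As in [6], the ARM and the MDM both use the conditionals of $p_\theta$. This isolates the effect of the training objective.

**Locality.** A model has *order $k$* if, for every $\theta$ and $i$, the conditional $p_\theta(x^i\mid\mathbf x^{<i})$ depends only on the previous $k$ tokens. It is *$\eta$-mixing*, with $\eta\ge1$, if for all $f$, $S$ and $\mathbf x^S$ the law $p_{\theta^*}$ satisfies

$$\operatorname{Var}(f\mid\mathbf x^S)\le\eta\sum_{i\notin S}\mathbb E\big[\operatorname{Var}(f\mid\mathbf x^{[L]\setminus i})\,\big|\,\mathbf x^S\big].\tag{1}$$

This is the Poincaré inequality for Gibbs sampling in every context. Product measures satisfy it with $\eta=1$.

### 2.2 A Common Measure of Training Speed

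A *recipe* is a random pair $(S,w)$, independent of $\mathbf x$, with square-integrable weights $w_i\ge0$. One training step draws a fresh $(\mathbf x,S,w)$ and evaluates

$$\ell_\theta=-\sum_{i\notin S}w_i\log p_\theta(x^i\mid\mathbf x^S).$$

A recipe is *time-based* if it draws $t\sim\pi$, masks positions independently with probability $t$, and uses a common weight $w(t)$. This covers the standard negative evidence lower bound (NELBO), with $w=1/t$, and the time laws, noise schedulers and importance weights of [1]. It is *bell-shaped* if also $\pi([a,1-a])\ge1-2a$ for all $0\le a<1/2$. This is the definition of [1], extended to include the uniform law.

Let $A=\mathbb E\nabla^2\ell_{\theta^*}$ and $B=\mathbb E\nabla\ell_{\theta^*}\nabla\ell_{\theta^*}^\top$. Suppose $A\succ0$. By standard M-estimation theory [7, Chapter 5], the $n$-step empirical loss has consistent local minimizers with

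$$\sqrt n(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,\Gamma),\qquad\Gamma=A^{-1}BA^{-1}.$$

Thus $2n\,\mathrm{KL}(p_{\theta^*}\|p_{\hat\theta})$ has a limiting law with mean $\operatorname{tr}(I\Gamma)$. ARM training is maximum likelihood, for which $\Gamma=I^{-1}$.

**Definition 2.1.** The *slowdown* is $\kappa=\lambda_{\max}(I\Gamma)$, with $\kappa=\infty$ if $A$ is singular.

Asymptotically, $\kappa n$ masked steps match $n$ autoregressive steps in every parameter direction. For $d=1$, $\kappa$ is exactly the ratio of the steps needed to reach the same small excess negative log-likelihood.

**Arbitrary learners.** A *learner* chooses each mask using all earlier feedback, before a fresh sequence is drawn. It then receives the mask and the entire functions $\theta\mapsto-\log p_\theta(x^i\mid\mathbf x^S)$ for $i\notin S$. This allows any optimizer, token weights and curriculum. A *time-based learner* chooses only $t$.

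We say that the *information slowdown* against a class of learners is at least $R$ if the $n$-step transcript laws of each learner satisfy

$$\mathrm{KL}(\mathbb P^n_\theta\|\mathbb P^n_{\theta'})\le\frac nR\,\mathrm{KL}(p_\theta\|p_{\theta'})\qquad\text{for all }n,\theta,\theta'.$$

The ARM losses sum to the negative log-likelihood, so they give equality with $R=1$.

## 3 Why Time Sampling Cannot Close the Gap

### 3.1 The Best Time-Sampling Law

**Theorem 3.1.** *Let $R_{\rm time}=\ln(2L)$ for $k=1$ and $R_{\rm time}=L^{1-1/k}$ for $k\ge2$.*

*(a) An explicit time-based recipe, depending only on $k$ and $L$, has $\kappa\le CR_{\rm time}$ on every order-$k$ model.*

*(b) On some one-parameter order-$k$ model, every time-based recipe has $\kappa\ge cR_{\rm time}$.*

*(c) The NELBO recipe with $t$ uniform on $[1/(2L),1]$, which is bell-shaped, has $\kappa\le14L$ on every model. On some one-parameter order-$1$ model, every bell-shaped recipe has $\kappa\ge(L+1)/2$.*

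The proof is in Appendix B.2. The exponent comes from visible runs. A visible window makes its two sides independent, so targets on opposite sides supply independent gradients. Under independent masking, the first visible window appears only after about $L^{1-1/k}$ tokens are revealed. Before that point, different sequences can carry their signal at different context sizes, and one step examines only one size.

### 3.2 Small Vocabularies and Other Learners

The hard model in Theorem 3.1(b) has a very large vocabulary, and that bound concerns time-dependent weights. A polynomial gap needs neither feature.

**Theorem 3.2.**

*(a) For $k\ge2$ and every time-based recipe, some one-parameter order-$k$ model on $2^{k+2}$ letters has $\kappa\ge cL^{1-1/k}$.*

*(b) For $k\ge3$, some order-$k$ model has information slowdown at least $cL^{1-2/k}$ against time-based learners.*

*(c) For infinitely many $L$, some model on nine letters, of order $O(\log L)$, has information slowdown at least $L^{1/5}/28$ against time-based learners.*

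The proof is in Appendix B.3. In particular, the minimax slowdown of time sampling for trigram models on 16 letters is $\Theta(\sqrt L)$.

> **Finding 1.** Beyond first order, Markov locality leaves a polynomial gap that no choice of time law, scheduler or time weight removes.

## 4 Reaching the Optimal Training Speed

### 4.1 Training with Bisection Masks

We train on the contexts of the bisection sampler of [8, 9]. Assign ranks to positions recursively, starting from $[L]$ at depth $0$:

- In an interval at depth $j$, give the $k$ central positions the ranks $jk+1,\dots,jk+k$, and recurse on the two remaining pieces.
- If the interval has at most $k$ positions, rank them consecutively from $jk+1$ and stop.

All ranks are at most

$$R=k\lceil\log_2(1+L/k)\rceil\le2k\log_2(2L/k).$$

The *bisection recipe* draws $r$ uniformly from $[R]$ and reveals the positions of rank below $r$. It gives weight one to positions of rank $r$ and weight zero to the others.

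**Theorem 4.1.**

*(a) The bisection recipe has $\Gamma=R\,I^{-1}$ on every order-$k$ model.*

*(b) On some one-parameter order-$k$ model with $O(L^3)$ letters, every recipe has*
$$\kappa\ge\tfrac1{16}k\log_2(2L/k).$$
*The same lower bound holds for the information slowdown against all learners.*

For the nine-letter model of Theorem 3.2(c), changing the shape of the masks therefore lowers the slowdown from $\Omega(L^{1/5})$ to $O(\log^2L)$.

The upper bound has a finite-sample version for arbitrary networks, whose predictions need not come from a joint law. Write $h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$.

**Proposition 4.2.** *Let $p$ have order $k$. Let $\mathcal F$ be a finite class of denoisers, one of which is exact on the targets of the bisection recipe. Minimize the $n$-step bisection loss over $\mathcal F$, and let $\hat p$ be the law generated by unmasking rank by rank with the minimizer. With probability at least $1-\delta$,*
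$$h^2(p,\hat p)\le\frac{7R\ln(|\mathcal F|/\delta)}n.$$

Both proofs are in Appendix B.4.

> **Finding 2.** The unavoidable cost of masking an order-$k$ source is $\Theta(k\log(2L/k))$. The masks that attain it are built from the runs that [1] classifies as $k$-inefficient.

### 4.2 Rapidly Mixing Sources

A Markov source can still carry information over long distances. When mixing rules this out, time sampling becomes optimal.

**Theorem 4.3.** *Let $\tau=1/(2k+1)$.*

*(a) The time-based recipe with $w=1$ and*
$$\pi(dt)\propto e\eta\,\delta_\tau(dt)+\mathbf 1\{t\ge\tau\}\frac{dt}t$$
*has $\kappa\le\eta\,(\ln(2k+1)+e\eta)$ on every $\eta$-mixing order-$k$ model.*

*(b) On some binary, $1$-mixing, one-parameter order-$k$ model, every recipe has $\kappa\ge H_{k+1}$.*

*(c) Uniform time sampling with $w=1$ has $\kappa\le2e\eta^2(2k+1)$ on the class in (a). On some binary, $1$-mixing, one-parameter order-$k$ model, every bell-shaped recipe has $\kappa\ge(k+2)/4$.*

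The proof is in Appendix B.5. For $\eta=1$, the minimax slowdown is therefore $\ln k+O(1)$.

> **Finding 3.** Under mixing, the optimal gap is logarithmic in the interaction range and independent of the sequence length.

## 5 When Bell-Shaped Time Sampling Is Optimal

Bell-shaped laws can be optimal on narrower classes. For $\mathbf x\in\{\pm1\}^L$, write $\chi_U=\prod_{i\in U}x^i$.

**Proposition 5.1.** *Suppose $p_{\theta^*}$ is uniform on $\{\pm1\}^L$, and the score $\nabla\log p_{\theta^*}$ is a linear combination of $\chi_U$ with $|U|=r$. Then every time-based recipe has*
$$\kappa=\frac{\mathbb E[w(t)^2q_r(t)]}{(\mathbb E[w(t)q_r(t)])^2},\qquad q_r(t)=rt(1-t)^{r-1}.$$
*The unique optimal time law is $\delta_{1/r}$.*

The proof is in Appendix B.5. Table 2 evaluates the formula for pairwise interactions.

| Time law | Weight | $\kappa$ |
|---|---|---|
| $\delta_{1/2}$ | $1$ | $2$ |
| Truncated Gaussian, mean $0.5$, scale $0.1$ | $1$ | $2.08$ |
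| Truncated Gaussian, mean $0.5$, scale $0.2$ | $1$ | $2.34$ |
| Uniform | $1$ | $3$ |
| Uniform | Gaussian density, mean $0.5$, scale $0.1$ | $6.0$ |
| Uniform on $[10^{-3},1]$ | $1/t$ | $11.9$ |

*Table 2: Slowdown for $r=2$, computed from Proposition 5.1.*

This agrees with three observations of [1]: bell-shaped sampling beats the NELBO, the narrower Gaussian is better, and sampling beats reweighting. It does not reproduce their observation that reweighting only ties the NELBO.

## 6 Conclusion

We determined the worst-case cost of masked training on local sources, for bell-shaped laws, general time laws and general masks. Time sampling is optimal for first-order sources and for rapidly mixing sources. For higher-order sources with long-range dependence, reaching the optimum requires changing where the masks fall. Appendix C describes the scope of these results.

## References

[1] C. Hong, S. Lee, C.-H. Lai, S. Hayakawa, Y. Takida, Y. Mitsufuji, S. Kim, J. C. Ye. Understanding and accelerating the training of masked diffusion language models. arXiv:2605.13026.

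[2] S. Sahoo et al. Simple and effective masked diffusion language models. NeurIPS, 2024.

[3] J. Shi et al. Simplified and generalized masked diffusion for discrete data. NeurIPS, 2024.

[4] S. Nie et al. Scaling up masked diffusion models on text. ICLR, 2025.

[5] G. Wang et al. Revisiting the 16x pretraining compute gap between diffusion and autoregressive language models. arXiv:2610.17590.

[6] Y. Li et al. Promises and pitfalls of generative masked language modeling. arXiv:2407.21046.

[7] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[8] V. Bansal et al. Walk fast but be careful: Understanding parallel sampling in masked diffusion. arXiv:2606.22976.

[9] C. Wen, W. Liang, J. Lu, Z. Lin. Serial depth of adaptive parallel sampling. arXiv:2608.25505.

[10] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *JRSS B*, 1974.

[11] J. Dillon, G. Lebanon. Statistical and computational tradeoffs in stochastic composite likelihood. arXiv:1003.0691.

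[12] Y. Cai, J. Q. Shi. An identifiability theory of masked prediction. arXiv:2608.01383.

[13] F. Sheriff. End-to-end guarantees for masked diffusion models under conditional mixing. arXiv:2610.39444.

[14] J. Huang, B. Mirzasoleiman. Tuning the implicit regularizer of masked diffusion language models. arXiv:2601.22450.

[15] J. Kim et al. Train for the worst, plan for the best. ICML, 2025.

[16] J. Kim et al. Stop training for the worst: Progressive unmasking accelerates masked diffusion training. arXiv:2602.10314.

[17] A. Shamir. How to share a secret. *CACM*, 1979.

[18] J. Benaloh, J. Leichter. Generalized secret sharing and monotone functions. CRYPTO, 1988.

[19] S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647.

[20] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

[21] D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. NeurIPS, 2024.

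## Appendix A: Related Work

**Statistical efficiency of masked prediction.** Our recipes are stochastic composite likelihoods [10, 11]. The closest analysis is that of Li et al. [6], who bound the asymptotic variance by a Poincaré constant. They score the *joint* conditional of the masked block, so masking everything recovers maximum likelihood. An MDM scores single-token conditionals, and Table 1 measures the cost of that restriction.

Cai and Shi [12] show that large visible contexts can hide mode weights. The lower bound in Theorem 3.1(c) is an extreme case of their phenomenon. Sheriff [13] gives sample bounds under conditional mixing, with the risk measured under the training mask law.

**Training difficulty.** Huang and Mirzasoleiman [14] identify $q_r(t)$ as the signal probability of a parity and maximize it at $t=1/r$. Proposition 5.1 turns their quantity into an exact efficiency. Kim et al. study computationally hard masked subproblems [15] and masks that follow the model's own decoding trajectory [16].

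**Borrowed tools.** The bisection schedule and its $O(k\log(2L/k))$ sampling depth are due to [8, 9], and [9] also considers training on a decoder's contexts. Fitting conditionally independent targets goes back to Besag's coding method [10]. The new content of Theorem 4.1 is that this schedule is minimax optimal for training. Our hard models use secret sharing [17, 18], and related codes appear in sampling lower bounds [19]. Mixing rates on a logarithmic scale is familiar from isolation arguments [20].

## Appendix B: Proofs

### B.1 Two Basic Lemmas

All derivatives are evaluated at $\theta^*$. Define

$$s=\nabla\log p_\theta(\mathbf x),\qquad s_S=\mathbb E[s\mid\mathbf x^S]=\nabla\log p_\theta(\mathbf x^S),$$
$$\Delta_{S,i}=s_{S\cup i}-s_S=\nabla\log p_\theta(x^i\mid\mathbf x^S),\qquad F(S,i)=\mathbb E\,\Delta_{S,i}\Delta_{S,i}^\top.$$

Join two masked positions if they differ by at most $k$, and call the connected components *clusters*. Let $\mathcal C(S,i)$ be the cluster containing $i$. No cluster crosses a visible window.

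**Lemma B.1.**

*(i) $A=\mathbb E\sum_{i\notin S}w_iF(S,i)$, and $\kappa\ge1$.*

*(ii) If the positions of $S$ are revealed in any order, the successive matrices $F$ sum to $\operatorname{Cov}(s_S)$. For $S=[L]$ they sum to $I$.*

*(iii) In an order-$k$ model, clusters are independent given $\mathbf x^S$, and $F(S,i)$ depends only on $i$ and $\mathcal C(S,i)$. Moreover,*
$$\operatorname{Cov}\Big(\sum_{i\notin S}\Delta_{S,i}\Big)\preceq\sum_{i\notin S}|\mathcal C(S,i)|\,F(S,i).$$

*(iv) If $B\preceq\beta A$ and $I\preceq ZA$, then $\kappa\le\beta Z$.*

*Proof.* (i) The formula for $A$ is the information identity for each conditional law. Since $\mathbb E\Delta_{S,i}s^\top=F(S,i)$, we also have $A=-\mathbb E\nabla\ell\,s^\top$. Cauchy–Schwarz gives $B\succeq AI^{-1}A$, so $\kappa\ge1$.

(ii) The successive vectors $\Delta$ are martingale increments.

(iii) The law is a product of factors on at most $k+1$ consecutive positions, and each factor meets at most one cluster. So the clusters are conditionally independent, and the law of a cluster given $\mathbf x^S$ equals its law given all other tokens. Each $\Delta_{S,i}$ is conditionally centered, so cross terms between clusters vanish. Apply Cauchy–Schwarz within each cluster.

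(iv) We have $\Gamma\preceq\beta A^{-1}\preceq\beta ZI^{-1}$. ∎

**Sharing models.** Fix a finite field $\mathbb F$ and a nonzero function $\varphi:\mathbb F\to[-1,1]$ with sum zero. For $|\theta|<1$, let $\nu_\theta=(1+\theta\varphi)/|\mathbb F|$, and take $\theta^*=0$.

Draw independently a label $J$ with a fixed law, a secret $\sigma\sim\nu_\theta$, and a uniform vector $\xi$ over $\mathbb F$. A *sharing model* has tokens $x^i=(J,y^i)$, where $y^i$ is a linear function of $(\sigma,\xi)$ that may depend on $J$ and $i$.

Given $J$, call $S$ *qualified* if $\mathbf y^S$ determines $\sigma$. We require $[L]$ to be qualified. Call $i$ *pivotal* if $S$ is unqualified and $S\cup i$ is qualified.

**Lemma B.2.** *In a sharing model, let $W$ be the total weight of the pivotal positions. Then*
$$\kappa=\frac{\mathbb EW^2}{(\mathbb EW)^2}.$$
*If a pivotal position exists with probability at most $\gamma$, then $\kappa\ge1/\gamma$. If this probability bound holds for every choice available to a learner, the information slowdown is at least $1/\gamma$.*

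*Proof.* Given $(J,\sigma)$, the vector $\mathbf y^S$ is uniform on a coset of a subspace that does not depend on $\sigma$. If $S$ is qualified, these cosets are disjoint. Otherwise the map $(\sigma,\xi)\mapsto\mathbf y^S$ has a kernel vector with $\sigma=1$, so they all coincide. Therefore
$$\log p_\theta(x^i\mid\mathbf x^S)=a(J,S,i)+\mathbf 1\{i\text{ pivotal}\}\log\nu_\theta(\sigma)$$
for some function $a$ that does not involve $\theta$.

It follows that $A=I\,\mathbb EW$ and $B=I\,\mathbb EW^2$. Cauchy–Schwarz gives $(\mathbb EW)^2\le\gamma\,\mathbb EW^2$.

A learner's feedback is a function of $(J,S)$ and, when a pivotal position exists, of $\sigma$. Given the past, $(J,S)$ is independent of $\sigma$ and its law does not involve $\theta$. By the chain rule and data processing, each step adds at most $\gamma\,\mathrm{KL}(\nu_\theta\|\nu_{\theta'})=\gamma\,\mathrm{KL}(p_\theta\|p_{\theta'})$. ∎

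### B.2 Proof of Theorem 3.1

**A family of recipes.** Let $T_1,\dots,T_L$ be independent and uniform on $[0,1]$, and set $S_t=\{i:T_i>t\}$. Write $F_i=F(S_{T_i},i)$ and $\mathcal C_i=\mathcal C(S_{T_i},i)$. By Lemma B.1(ii), $\sum_iF_i=I$ almost surely. Conditioning on $T_i=t$ gives, for every bounded $G$,

$$\mathbb E\sum_iG(S_{T_i},T_i,i)=\int_0^1\mathbb E\sum_{i\notin S_t}G(S_t,t,i)\,\frac{dt}t.\tag{2}$$

Put $t_0=1/(2L)$. For a positive continuous function $g$ on $[t_0,1]$, use

$$\pi(dt)=\frac{g(t)}{Zt}\,dt,\qquad w(t)=\frac1{g(t)},\qquad Z=\int_{t_0}^1\frac{g(t)}t\,dt.$$

All $T_i$ exceed $t_0$ with probability at least $1/2$. Hence (2) and Lemma B.1 give

$$A=\frac1Z\,\mathbb E\sum_{i:T_i\ge t_0}F_i\succeq\frac I{2Z},\qquad B\preceq\frac1Z\,\mathbb E\sum_{i:T_i\ge t_0}\frac{|\mathcal C_i|}{g(T_i)}F_i.\tag{3}$$

If $B\preceq\Lambda I/Z$, then $B\preceq2\Lambda A$, so $\kappa\le4\Lambda Z$. Let $M_t$ be the largest cluster size at time $t$, which is nondecreasing in $t$. Since $\sum_iF_i=I$ on every path, we may always take

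$$\Lambda=\mathbb E\sup_{t\ge t_0}\frac{M_t}{g(t)}.\tag{4}$$

**Upper bound in (c).** Take $g(t)=Lt$. This is the NELBO recipe up to scaling, and $Z\le L$. For an arbitrary model, treat all masked positions as one cluster. The ratio $(L-|S_t|)/(Lt)$ is a martingale as $t$ decreases, with second moment at most $3$ at $t_0$. Doob's inequality gives $\Lambda\le\sqrt{12}$, so $\kappa\le14L$.

This also proves (a) for $k\ge2$ with $k>\log_2L$, since then $L^{1-1/k}\ge L/2$.

**Part (a) for $k=1$.** Take $g(t)=1/(1-t+1/L)$, so that $Z\le2\ln(2L)$. Fix an interval $Q\ni i$ with $b\le2$ outside neighbors. The event $\mathcal C_i=Q$ says that those neighbors are revealed before $i$ and the rest of $Q$ after it. On this event, $1-T_i$ is the $(b+1)$-st smallest of $b+|Q|$ uniform variables. The event depends only on their ranks, so
$$\mathbb E\Big[\frac{|\mathcal C_i|}{g(T_i)}\,\Big|\,\mathcal C_i=Q\Big]=|Q|\Big(\frac{b+1}{b+|Q|+1}+\frac1L\Big)\le4.$$
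As $F_i$ is determined by $(\mathcal C_i,i)$, (3) gives $B\preceq4I/Z$. Thus $\kappa\le32\ln(2L)$.

**Part (a) for $2\le k\le\log_2L$.** Put $u=1-t$ and $v=Lu^k/k$, and take
$$g(t)=L\min\{1,v^{-3/4}\}.$$

Suppose $v\ge1$. Cut $[L]$ into cells of length $b=k\lceil3u^{-k}\ln(2v)\rceil$, ignoring the remainder. Then
$$L/v\le b\le(L/v)(3\ln(2v)+1).$$
There are at most $v$ cells. Each lacks a visible window with probability at most $(1-u^k)^{b/k}\le(2v)^{-3}$. If every cell has one, then $M_t\le2b$. Therefore
$$\mathbb EM_t\le2b+Lv(2v)^{-3}\le CL\,\frac{\ln(2v)}v.$$

For $v\le1$ we have $M_t/g(t)\le1$. On each range $2^j\le v<2^{j+1}$, bound $M_t$ by its value at $v=2^j$. Then (4) gives
$$\Lambda\le1+C\sum_{j\ge0}(j+1)\,2^{-j}\,2^{3(j+1)/4}=O(1).$$

It remains to bound $Z$. With $u_0=(k/L)^{1/k}$, we have $g=L\min\{1,(u_0/u)^{3k/4}\}$. The range $t\ge0.1$ contributes at most
$$10Lu_0\Big(1+\frac1{3k/4-1}\Big)\le45L^{1-1/k}.$$
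For $t<0.1$ we have $g\le L^{1/4}k^{3/4}\,0.9^{-3k/4}\le L^{0.37}k^{3/4}$. This range contributes at most $L^{0.37}k^{3/4}\ln(2L)=O(\sqrt L)$. Hence $Z=O(L^{1-1/k})$, which proves (a).

**Part (b).** The case $k=1$ follows from Theorem 4.1(b). Let $k\ge2$ and $m=\lfloor L^{1-1/k}/2\rfloor$. Since $\kappa\ge1$, we may assume $m\ge1$.

Choose a field with distinct nonzero elements $\alpha_1,\dots,\alpha_L$, and build a sharing model as follows.

1. Draw $J$ uniformly from $[m]$.
2. Draw a uniform polynomial $P$ of degree less than $J$ with $P(0)=\sigma$.
3. Independently for each window, split the coefficient vector of $P$ into $k$ uniformly random summands, one for each position of the window.
4. Let token $i$ contain $J$, $P(\alpha_i)$ and its summands.

This model has order $k$. Indeed, the previous $k$ tokens determine $(J,P)$, and they contain every earlier summand of each window through the current position.

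If $S$ contains no window, its summands are uniform and independent of $P$. Thus $S$ is qualified exactly when $|S|\ge J$ or $S$ contains a window.

Given $t$ and $N=|S|$, the set $S$ is uniform among sets of size $N$. Let $Y$ count the windows with exactly $k-1$ visible positions. For $N<m$,

$$\mathbb P(S\text{ contains a window}\mid N)\le L\Big(\frac mL\Big)^k\le\frac14,\qquad\mathbb E[Y\mid N]\le Lk\Big(\frac mL\Big)^{k-1}\le\frac L{2m}.\tag{5}$$

Let $D$ count the pivotal positions. If $N\ge m$, then $D=0$. Otherwise $D\le L\,\mathbf 1\{J=N+1\}+Y$. Also, $D=L-N\ge L/2$ when $J=N+1$ and no window is visible. So for $N<m$,
$$\mathbb E[D\mid t,N]\le\frac{3L}{2m},\qquad\mathbb E[D^2\mid t,N]\ge\frac{3L^2}{16m}.$$
Lemma B.2 with $W=w(t)D$ now gives
$$\kappa\ge\frac m{12}\cdot\frac{\mathbb E[w^2\mathbf 1\{N<m\}]}{(\mathbb E[w\mathbf 1\{N<m\}])^2}\ge\frac m{12}.$$

**Lower bound in (c).** Let every token equal $\sigma$. A pivotal position exists only when $S=\emptyset$. A bell-shaped law has $\mathbb P(t>y)\le2(1-y)$, so
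$$\mathbb P(S=\emptyset)=\mathbb Et^L\le2\int_0^1Ly^{L-1}(1-y)\,dy=\frac2{L+1}.$$
Apply Lemma B.2. ∎

### B.3 Proof of Theorem 3.2

**Part (a).** Keep $m=\lfloor L^{1-1/k}/2\rfloor$, and again assume $m\ge1$. For $j\in[m]$, put $\varepsilon_j=1/(1+2^j)$ and define model $j$ as follows.

1. Draw a bit $z$ whose odds of being $1$ are $2^{-j}\exp\big(\theta/\sqrt{\varepsilon_j(1-\varepsilon_j)}\big)$.
2. If $z=1$, set every bit $y^i$ to $0$. Otherwise draw the $y^i$ independently and uniformly.
3. Independently for each window, split $z$ into $k$ random summands modulo $2$.
4. Let token $i$ contain $y^i$ and its summands.

This model has order $k$ and $2^{k+1}$ letters. At $\theta^*=0$, its score is $(z-\varepsilon_j)/\sqrt{\varepsilon_j(1-\varepsilon_j)}$, so $I=1$.

Write $A_j(S)=\sum_{i\notin S}F(S,i)$ and $B_j(S)=\mathbb E(\sum_{i\notin S}\Delta_{S,i})^2$. Both vanish if $S$ contains a window.

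Suppose $S$ contains no window, and let $N=|S|$. The bit $z$ remains uncertain only when $\mathbf y^S=0$. It then has posterior mean $\rho_j=1/(1+2^{j-N})$, and this event has probability $\varepsilon_j/\rho_j$. Hence
$$\psi_j:=\mathbb E(s-s_S)^2=\frac{1-\rho_j}{1-\varepsilon_j}\le\min\{1,\,2(1-\rho_j)\}.$$

If $i$ completes a window, then $F(S,i)=\psi_j$. Otherwise, revealing $i$ moves the posterior mean to $0$ or to $2\rho_j/(1+\rho_j)$, which gives $F(S,i)=\psi_j\rho_j/(1+\rho_j)$. Cauchy–Schwarz against $s-s_S$ gives $B_j\ge A_j^2/\psi_j$. Therefore
$$A_j(S)\le\min\{(L-N)\psi_j,\ L\psi_j\rho_j+Y\},\qquad B_j(S)\ge\tfrac14(L-N)^2\psi_j\rho_j^2.$$

Let $\bar A_N$ and $\bar B_N$ be the averages over $j\in[m]$ and over all sets of size $N$.

- If $N<m$, then $\sum_j\psi_j\rho_j\le2\sum_j2^{-|j-N|}\le6$. By (5), $\bar A_N\le7L/m$. The term $j=N+1$ has $\rho_j=1/3$ and gives $\bar B_N\ge L^2/(288m)$.
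- If $N\ge m$, then every $\rho_j\ge1/2$ and $\sum_j\psi_j\le4$. Thus $\bar A_N^2\le(64/m)\bar B_N$.

In both cases $\bar A_N^2\le(C/m)\bar B_N$. Now fix a time-based recipe, and let $A_j,B_j$ be its values of $A,B$ on model $j$. Their averages over $j$ satisfy
$$\bar A^2=\big(\mathbb E[w\bar A_N]\big)^2\le\frac Cm\,\mathbb E[w^2\bar B_N]=\frac Cm\,\bar B.$$

Maximize $\sum_j\lambda_jB_j$ over probability vectors $\lambda$ with $\sum_j\lambda_jA_j=\bar A$. This linear program has two equality constraints, so some optimizer has at most two nonzero entries.

Mix those two models with weights $\lambda$, and add to every token one bit recording which was used. The mixture has order $k$, $2^{k+2}$ letters, $I=1$, $A=\bar A$ and $B\ge\bar B$. Hence $\kappa\ge m/C$.

**Part (b).** Use the sharing model of Theorem 3.1(b) with $m=\lfloor L^{1-2/k}/2\rfloor$. The case $m=0$ follows from data processing. For $N<m$, we now have $\mathbb E[Y\mid N]\le Lk(m/L)^{k-1}\le1/(2m)$. So for every $t$, a pivotal position exists with probability at most $3/(2m)$. Apply Lemma B.2.

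**Part (c).** Let $h$ be a large integer and $m=\lfloor1.45^h\rfloor$. We concatenate $m$ independent sharing models over $\mathbb F_3$, indexed by $j\in\{m+1,\dots,2m\}$. Each has its own secret with law $\nu_\theta$ and no label.

*Construction.* Put the secret at the root of a complete ternary tree of depth $h$. An internal node with value $y$ draws a uniform $a$ and gives its children the values $a$, $a+y$ and $a+2y$.

Any two children determine their parent. Conversely, a parent's value can be changed arbitrarily while any one child is held fixed. By induction, a set of leaves determines the secret exactly when the recursive majority of its indicator equals one.

In component $j$, each leaf occupies $j$ consecutive positions, in tree order. The first coordinate of each token is the value of its leaf.

The *state* of a leaf consists of the secret and the $h$ variables $a$ on its path. Cut the leaf's segment into blocks of length $b=8(h+1)$. Independently in each block, split every state symbol into eight random summands, and use these as the second coordinates. Leftover positions get second coordinate zero.

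The states form a Markov chain along the leaves, and each complete block determines its state. So the law of the next token depends only on the tokens from the start of the last complete block, or from the start of the component if there is none. The model therefore has nine letters and order at most $3b$. Since $1.45^3>3$, its length satisfies $3^h\le L\le2m^23^h\le m^5$ for large $h$.

*A sharp threshold.* Let $f(v)=3v^2-2v^3$, and let $f_h$ be its $h$-fold iterate. If leaves are seen independently with probability $v$, they determine the secret with probability $f_h(v)$. By Russo's formula, the expected number of leaves pivotal for the recursive majority is $f_h'(v)$. We claim that, for large $h$,

$$f_h'(v)\le\frac1m\ \text{ if }\ \big|v-\tfrac12\big|\ge\frac1m,\qquad\quad1-f_h(v)\le\frac1m\ \text{ if }\ v\ge0.6.\tag{6}$$

We have $f(\frac12+z)=\frac12+\frac32z-2z^3$. Thus $|z|$ never decreases, and it grows by a factor of at least $1.48$ while $|z|\le0.1$. Since $1.48^{0.95}>1.45$, it reaches $0.1$ within $\lceil0.95h\rceil$ iterations.

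After $O(1)$ more iterations, the distance $\delta$ to $\{0,1\}$ is at most $1/6$. From then on, each iteration replaces $3\delta$ by at most $(3\delta)^2$. So after $h-1$ iterations, $\delta\le2^{-2^{0.05h-O(1)}}$. The chain rule and $f'(v)=6v(1-v)$ give $f_h'\le6\cdot1.5^{h-1}\delta$. This proves (6).

*Counting informative components.* Let $u=1-t$. Each leaf of component $j$ is seen with probability $v_j=1-(1-u)^j$.

If $u\ge2/m$, then every $v_j\ge0.6$. By (6), the expected number of unqualified components is at most one.

Suppose $u<2/m$. The expected number of groups of eight summands with at least seven visible is at most $Lu^7\le1$. In a component with no such group, the summands remain uninformative after any one further position is revealed. A pivotal position there requires a pivotal leaf. By (6), the components with $|v_j-\frac12|\ge1/m$ contribute at most one more in expectation.

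If some $|v_j-\frac12|<1/m$, then $2mu\ge v_j\ge0.4$. For each such $j$,
$$v_{j+1}-v_j=u(1-v_j)\ge0.08/m.$$
Hence there are at most 26 such indices.

For every $t$, then, the expected number of components with a pivotal position is at most 28. By the proof of Lemma B.2, each step adds at most $28\,\mathrm{KL}(\nu_\theta\|\nu_{\theta'})$. Since $\mathrm{KL}(p_\theta\|p_{\theta'})=m\,\mathrm{KL}(\nu_\theta\|\nu_{\theta'})$, the information slowdown is at least $m/28\ge L^{1/5}/28$. ∎

### B.4 Proofs of Theorem 4.1 and Proposition 4.2

**Part (a).** An interval of length at most $k(2^j-1)$ leaves pieces of length at most $k(2^{j-1}-1)$. This gives the stated bound on the ranks.

Let $E_r$ be the set of positions of rank $r$, and let $S_r=\bigcup_{j<r}E_j$. Any two positions in $E_r$ are separated by the central window of their last common ancestor, which lies in $S_r$. By Lemma B.1(iii), the loss at rank $r$ is exactly $-\log p_\theta(\mathbf x^{E_r}\mid\mathbf x^{S_r})$.

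The information identity gives $A=B$. These $R$ losses sum to $-\log p_\theta(\mathbf x)$, so $A=I/R$.

**Part (b) for $k\ge2$.** Let $L'$ be the largest power of two at most $L$, and let $a$ be the largest power of two with $2a\le k$. Then $a>k/4$. The number $\lambda$ of powers of two in $[2a,L']$ satisfies
$$\lambda\ge\max\{1,\log_2(L/k)\}\ge\tfrac12\log_2(2L/k).$$

Draw one of these lengths uniformly, and then a uniform dyadic interval $Q\subseteq[L']$ of that length. Independently draw $j$ uniformly from $\{a+1,\dots,2a\}$. The label is $(Q,j)$.

Over a field of size in $(L,2L]$, draw a uniform polynomial $P$ of degree less than $j$ with $P(0)=\sigma$. Set $y^i=P(\alpha_i)$ for $i\in Q$ and $y^i=0$ elsewhere. Any $j\le k$ consecutive evaluations determine $P$, so the model has order $k$. It has $O(L^3)$ letters.

Fix any $S$. A pivotal position exists exactly when $|S\cap Q|=j-1$. Call a dyadic interval *active* if $a\le|S\cap Q|<2a$.

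An active interval cannot contain two disjoint active intervals. So the active intervals inside a maximal one form a nested chain, whose total length is at most twice that of the maximal one. Maximal active intervals are disjoint. Therefore
$$\mathbb P(\text{a pivotal position exists})\le\frac1{a\lambda}\sum_{Q\text{ active}}\frac{|Q|}{L'}\le\frac2{a\lambda}.$$
This holds for every $S$, so Lemma B.2 gives both claims.

**Part (b) for $k=1$.** Draw the label $Q$ as above, using the $\lambda=\log_2L'\ge\frac13\log_2(2L)$ lengths from $2$ to $L'$. Fill the left half of $Q$ with copies of a uniform $\xi\in\mathbb F_2$, the right half with copies of $\sigma-\xi$, and all other positions with zero. This model has order one.

A pivotal position exists exactly when one half of $Q$ meets $S$ and the other does not. The latter half is then a maximal dyadic interval disjoint from $S$. Such intervals are pairwise disjoint, so their parents have total length at most $2L'$. The pivotal probability is at most $2/\lambda$, and Lemma B.2 applies. ∎

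**Proof of Proposition 4.2.** For $q\in\mathcal F$, let $P_q$ be the law generated rank by rank, and define
$$b(q)=\frac1R\sum_{r=1}^R\mathbb E_p\,h^2\big(p(\mathbf x^{E_r}\mid\mathbf x^{S_r}),\,P_q(\mathbf x^{E_r}\mid\mathbf x^{S_r})\big).$$
Let $q^*$ be the exact denoiser. By the conditional independence in part (a),
$$\mathbb E\exp\big(-\tfrac12(\ell_q-\ell_{q^*})\big)=1-b(q).$$
By Markov's inequality, $q$ has empirical loss at most that of $q^*$ with probability at most $e^{-nb(q)}$. A union bound shows that, with probability at least $1-\delta$, the minimizer has $b(\hat q)\le\ln(|\mathcal F|/\delta)/n$.

We finish with the Hellinger chain rule [21, Lemma D.2]. For any two laws of a sequence $(Z_1,\dots,Z_R)$, it states that
$$h^2(P,Q)\le7\sum_r\mathbb E_P\,h^2\big(P(Z_r\mid Z_{<r}),\,Q(Z_r\mid Z_{<r})\big).$$
Taking $Z_r=\mathbf x^{E_r}$ gives $h^2(p,\hat p)\le7R\,b(\hat q)$. ∎

### B.5 Proofs of Theorem 4.3 and Proposition 5.1

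**Upper bounds.** Fix a vector $v$ and apply (1) to $f=\sum_{i\notin S}v^\top\Delta_{S,i}$. Given $\mathbf x^S$, only the $i$-th summand depends on $x^i$. Hence
$$\mathbb Ef^2\le\eta\sum_{i\notin S}v^\top F(S,i)\,v.$$
So every recipe with unit weights has $B\preceq\eta A$.

Define $\Phi(t)=\mathbb E\sum_{i\notin S_t}F(S_t,i)$ and $\Psi=\sum_iF([L]\setminus i,i)$. With unit weights, $A=\int\Phi\,d\pi$. By Lemma B.1(ii), (2) and (1),

$$I=\mathbb E\operatorname{Cov}(s\mid\mathbf x^{S_\tau})+\int_\tau^1\Phi(t)\frac{dt}t\ \preceq\ \eta\tau\Psi+\int_\tau^1\Phi(t)\frac{dt}t.\tag{7}$$

For $t\le\tau$, position $i$ forms a singleton cluster with probability at least $t(1-t)^{2k}\ge t/e$. Lemma B.1(iii) then gives $\Phi(t)\succeq t\Psi/e$.

For the recipe in (a), it follows from (7) that
$$I\preceq e\eta\,\Phi(\tau)+\int_\tau^1\Phi(t)\frac{dt}t=\big(e\eta+\ln(2k+1)\big)A.$$
For uniform sampling, $\int_0^\tau\Phi\,dt\succeq\tau^2\Psi/(2e)$, so (7) gives $I\preceq(2e\eta/\tau)A$. Lemma B.1(iv) proves both upper bounds.

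**Efficiency at the uniform law.** Let $p_{\theta^*}$ be uniform on $\{\pm1\}^L$, with score $s=\sum_{U\ne\emptyset}a_U\chi_U$. Then
$$\Delta_{S,i}=\sum_{U:\,U\setminus S=\{i\}}a_U\chi_U.$$
Let $W_U=w_i$ if $U\setminus S=\{i\}$, and let $W_U=0$ if $|U\setminus S|\ne1$. Orthonormality of the $\chi_U$ gives

$$I=\sum_Ua_Ua_U^\top,\qquad A=\sum_Ua_Ua_U^\top\,\mathbb EW_U,\qquad B=\sum_Ua_Ua_U^\top\,\mathbb EW_U^2.\tag{8}$$

For $d=1$ and $I=1$, Cauchy–Schwarz yields

$$\frac1\kappa\le\mathbb E\sum_Ua_U^2\,\mathbf 1\{|U\setminus S|=1\}.\tag{9}$$

**Part (b).** Put $K=k+1$ and $p_\theta=2^{-L}(1+\theta s)$ for $\theta$ near $\theta^*=0$. Choose
$$a_U^2=\frac1{H_K\,|U|\binom K{|U|}}\quad\text{for }\emptyset\ne U\subseteq[K],$$
and $a_U=0$ otherwise. The model has order $k$, is $1$-mixing, and has $I=1$.

Suppose $j$ positions of $[K]$ are masked. For $j=0$ the sum in (9) is zero. For $j\ge1$ it equals
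$$\frac1{H_K}\sum_{r=1}^K\frac{j\binom{K-j}{r-1}}{r\binom Kr}=\frac1{H_K}.$$
The equality holds because the $r$-th summand is the probability that, in a uniform ordering of $[K]$, the first masked position comes $r$-th. Thus $\kappa\ge H_K$.

**Lower bound in (c).** Take instead $s=\chi_{[K]}$. Let $T_{(2)}$ be the second smallest of $K$ independent uniform variables. A bell-shaped law has $\mathbb P(t<y)\le2y$, so (9) gives
$$\frac1\kappa\le\mathbb P(t<T_{(2)})\le2\,\mathbb ET_{(2)}=\frac4{k+2}.\qquad∎$$

**Proof of Proposition 5.1.** For $|U|=r$, we have $\mathbb EW_U=\mathbb E[wq_r]$ and $\mathbb EW_U^2=\mathbb E[w^2q_r]$. Substituting into (8) gives the formula. By Cauchy–Schwarz, $\kappa\ge1/\mathbb Eq_r$, with equality for constant weights. The unique maximizer of $q_r$ is $1/r$. ∎

## Appendix C: Limitations

The slowdown $\kappa$ is an asymptotic quantity for a well-specified model shared by both objectives. It omits optimization error and the cost of representing any-order conditionals. In particular, it does not account for the gap that [1] observes between left-to-right ARMs and ARMs with a fixed random order.

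The lower bounds are worst-case statements and need not describe natural text. The sharp exponent $1-1/k$ is reached either with a very large vocabulary or, in Theorem 3.2(a), with exponentially rare events. Theorem 3.2(c) avoids both, with a smaller exponent and very large $L$.

For independent masks with arbitrary token-level weights, our results place the exponent between $1-2/k$ and $1-1/k$, and we have not determined it. Masks that depend on the current sequence, as in [16], fall outside our lower bounds. The recipes have not been tested on neural language models.
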